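# Online Meta Learning on Smooth Nonconvex Tasks: The Optimal Trade-off between Regret and Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online meta learning when past tasks are deleted and only a small state is carried between rounds. Acar, Zhu and Saligrama showed that such a state suffices for $O(\sqrt T)$ regret on convex losses. For smooth nonconvex losses, their guarantee concerns gradient norms on i.i.d. tasks. We bound the regret against the best fixed meta model on arbitrary sequences of smooth nonconvex losses. In fixed dimension $d$, with smoothness of order $\beta>1$ and $S\cdot\mathrm{polylog}(T)$ bits of state, the minimax regret is $\sqrt T+T(ST)^{-\beta/d}$, up to an arbitrarily small power of $T$. In particular, polylogarithmic memory attains the exponent of the convex case if and only if $d\le2\beta$.

## 1. Introduction

An online meta learner proposes a meta model, adapts it to the next task, and pays the loss of the adapted model. Finn et al. (2019) do this by retaining every task. The MOML method of Acar et al. (2021) retains only a few vectors, and has $O(\sqrt T)$ regret when the adapted losses are convex.

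Adaptation can destroy convexity. For nonconvex losses with bounded, Lipschitz gradients, Acar et al. bound a sum of squared gradient norms on i.i.d. tasks. To compare with the best meta model, they also need the Polyak–Łojasiewicz condition. We ask what regret a small state can achieve without convexity, i.i.d. tasks, or that condition.

**Contributions.**

- We give a learner that stores no task, uses $S\cdot\mathrm{polylog}(T)$ bits, and has regret at most $T^\delta(\sqrt T+T(ST)^{-\beta/d})$, for any fixed $\delta>0$.
- We show that the exponents are optimal for every dimension, smoothness order and memory budget.
- We introduce *anchored learners*, which hold the low-order moments of their play fixed and return an affine lower bound on the losses. We show how to compose them in small memory.

For bounded, Lipschitz gradients ($\beta=2$) and polylogarithmic memory, the bounds compare as follows.

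| Method | Losses | Regret |
|---|---|---|
| MOML | convex | $O(\sqrt T)$ |
| Peng & Rubinstein (2023), on a grid | nonconvex | $\tilde O(T^{1-2/(d+4)})$ |
| Theorem 1 | nonconvex | $O(T^{\max\{1/2,\,1-2/d\}+\delta})$ |
| Lower bound, Theorem 2 | nonconvex | $\tilde\Omega(T^{\max\{1/2,\,1-2/d\}})$ |

### Related Work

**Nonconvex online learning.** With perfect recall, $\tilde O(\sqrt T)$ regret is possible in fixed dimension (Krichene et al., 2015; Suggala & Netrapalli, 2020). Local regret (Hazan et al., 2017) measures stationarity instead. Multiscale approximation of smooth functions appears in online chaining (Gaillard & Gerchinovitz, 2015).

**Bounded memory.** The closest work is Peng & Rubinstein (2023), which follows Srinivas et al. (2022) and Peng & Zhang (2023). It obtains regret $\tilde O(\sqrt{nT/S})$ for $n$ experts in space $\mathrm{polylog}(nT)\le S\le n$, and asks whether structured classes admit better trade-offs. Braverman et al. (2026) obtain interval regret in polylogarithmic space.

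For $\beta=2$, a grid of mesh $\rho$ costs $O(T\rho^2)$, so Peng and Rubinstein's result gives $\tilde O(\sqrt T+T(ST)^{-2/(d+4)})$. Storing a piecewise polynomial approximation of the cumulative loss gives $\tilde O(\sqrt T+TS^{-\beta/d})$. These are the best earlier bounds we know. For $d=4$ and $\beta=2$, both need nearly $T$ bits to approach regret $\sqrt T$. We need $\mathrm{polylog}(T)$.

**Borrowed tools.** Sampled pools come from the memory literature above. Separating passive from active samples, and grouping experts, are due to Peng & Rubinstein. Our mixer adds an entropic projection to Prod (Cesa-Bianchi et al., 2007), in the sleeping form of Daniely et al. (2015). Our tests combine the volume argument of Blum & Kalai (1999) with a quadratic correction as in Koolen & van Erven (2015). Lemma 3 is an $\varepsilon$-net argument (Haussler & Welzl, 1987). The lower bound adapts the hide-and-seek argument of Shamir (2014).

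## 2. Method

### 2.1. Problem Definition

In round $t$, the learner outputs $\theta^t\in[0,1]^d$. It then sees the task loss $f^t$ and the adaptation map $U^t$, and pays $h^t(\theta^t)$, where $h^t=f^t\circ U^t$. The regret is

$$R_T=\sum_{t=1}^T h^t(\theta^t)-\min_{\theta\in[0,1]^d}\sum_{t=1}^T h^t(\theta).$$

A learner *uses $B$ bits* if it carries at most $B$ bits from one round to the next. It knows $t$ and $T$ and may toss fresh coins. Computation within a round is unrestricted.

**Assumption 1** *(Oblivious tasks).* The sequence $h^1,\dots,h^T$ is arbitrary but fixed in advance.

**Assumption 2** *(Smoothness of order $\beta>1$).* Let $r=\lceil\beta\rceil-1$. The partial derivatives of $h^t$ of orders $1,\dots,r$ are bounded by $1$ in absolute value. Those of order $r$ are $(\beta-r)$-Hölder with constant $1$.

### 2.2. Algorithm

**Intuition.** On a cube of side $\rho$, a loss is a polynomial plus a remainder of size $O(\rho^\beta)$. The polynomial can fluctuate much more than the remainder, which makes the cube slow to explore. However, all distributions with the same moments up to degree $r$ pay the same polynomial loss. A learner restricted to such distributions faces only the remainder. Its parent then has to find which subcubes, and which moments, are worth playing.

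**Parameters.** Fix $d$, $\beta$ and $\delta\in(0,1]$. Constants may depend on them, and $T$ is large. A probability is *negligible* if it is $T^{-\omega(1)}$. We may assume $1\le S\le T^d$, since beyond this range the term $\sqrt T$ dominates. Set

$$K=\lceil2/\delta\rceil,\qquad \zeta=\frac{\delta}{4K},\qquad \Lambda=\lceil\ln^2T\rceil,\qquad a=\lceil(288\Lambda)^{1/\zeta}\rceil.$$

Keeping these values, we append zero losses to make $T$ a power of $a$. This enlarges $T$ by at most the polylogarithmic factor $a$. A *window* is an interval of rounds of the form $(ia^j,(i+1)a^j]$. A window with $j\ge1$ consists of $a$ consecutive windows $J_1,\dots,J_a$, its *parts*.

**Cubes.** Partition $[0,1)^d$ into $\lfloor S^{1/d}\rfloor^d$ equal half-open cubes of depth $0$. Split each cube of depth $k<K$ into $n=\lceil T^{1/(dK)}\rceil^d$ equal children. Let $\rho_k$ be the side length at depth $k$. Then $n^K=\Theta(T)$ and $\rho_K=\Theta((ST)^{-1/d})$.

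Subtract $h^t(0)$ from $h^t$. Define $\tilde h^t$ on each depth-$K$ cube as the degree-$r$ Taylor polynomial of $h^t$ at its center. For a distribution $P$, write $\tilde h^t(P)=E_P\tilde h^t$.

Let $\phi(x)\in[0,1]^p$ list the monomials of degrees $1,\dots,r$. By Taylor's theorem, for each cube $C$ of depth $k\ge1$ there is an affine function $\pi^t$ on $\mathbb R^p$, with bounded coefficients, such that

$$|\tilde h^t(x)-\pi^t(\phi(x))|\le\epsilon_k\quad(x\in C),\qquad \epsilon_k=\Theta(\rho_k^\beta).\tag{1}$$

At depth $0$ we take $\pi^t=0$ and a sufficiently large constant $\epsilon_0$.

Let $\mathcal M_C=\mathrm{conv}\,\phi(C)$. This set contains a ball of radius $\Omega(\rho_k^r)$, whose center we call $c_C$. Indeed, the corresponding set for the unit cube has nonempty interior, and rescaling $C$ to the unit cube acts on $\phi$ by an invertible affine map of norm $O(\rho_k^{-r})$.

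**Anchored learners.** A learner for a cube $C$ of depth $k\ge1$ is given a window $I$ and a read-only *anchor* $\mu$. The ball of radius $\xi_k=T^{-O(1)}$ around $\mu$ must lie in $\mathcal M_C$. The margins $\xi_k$ are chosen below.

The learner always plays finitely supported distributions $P^t$ on $C$ with $E_{P^t}\phi=\mu$. At the end it returns a vector $\lambda$ of $O(\log T)$ bits. It has *scale* $\sigma$ if, for every window and anchor, except with negligible probability,

$$\sum_{t\in I}\tilde h^t(P^t)+\langle\lambda,\phi(x)-\mu\rangle\le\sum_{t\in I}\tilde h^t(x)+\sigma\sqrt{|I|}\qquad\forall x\in C.\tag{2}$$

At depth $0$ there is no anchor and $\lambda=0$, so Eq. 2 is a regret bound. We will attain the scales

$$\sigma_K=\epsilon_K,\qquad \sigma_k=T^\zeta\sqrt n\,\max\{\sigma_{k+1},\epsilon_k\}.\tag{3}$$

At depth $K$, the loss $\tilde h^t$ is affine in $\phi$. The learner plays one fixed distribution with moment vector $\mu$ and returns the sum of the slopes. With $O(\log T)$ bits, the rounding error is below $\epsilon_K$, so it has scale $\sigma_K$.

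Now fix a cube $C$ of depth $k<K$, and write

$$\epsilon=\epsilon_k,\qquad s_0=\Lambda\max\{\sigma_{k+1},\epsilon_k\},\qquad s(J)=s_0\sqrt{|J|}.$$

Its learner consists of a mixer, tests and scouts.

**The mixer.** An *expert* $e$ is awake on a window $J_e$. There it plays distributions $P_e^t$ on $C$ with a fixed moment vector $\nu_e$. It has initial weight $W_e=1$ and rate $\alpha_e=1/(4\epsilon\sqrt{|J_e|})$. Let $X\subset C$ be a grid of size $T^{O(1)}$ such that $\phi(X)$ is a $\xi_k/2$-net of $\phi(C)$.

> **Algorithm 1** Mixer, round $t$
>
> 1. Add the experts supplied by the scouts. Add each point of $X$ as an expert for this round only.
> 2. Let $z^t$ minimize $\sum_eW_e\exp(\alpha_e\langle z,\nu_e-\mu\rangle)$, summing over awake experts. Call the resulting summands $W'_e$.
> 3. Play $P^t=\sum_eq_eP^t_e$, where $q_e\propto\alpha_eW'_e$.
> 4. Put $r^t_e=\tilde h^t(P^t_e)-\pi^t(\nu_e)$ and $\bar r^t=\sum_eq_er^t_e$.
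> 5. Set $W_e$ to $W'_e(1+\alpha_e(\bar r^t-r^t_e))$, rounded up to a multiple of $1/T$.
> 6. Output the affine function $M^t(\nu)=\pi^t(\nu)+\bar r^t+\langle z^t,\nu-\mu\rangle$.

At depth $0$, we take $z^t=0$ and let $X$ be one point. Moment vectors then play no role in the mixer.

Put $M_J=\sum_{t\in J}M^t$. The *advantage* of $x\in C$ on $J$ is

$$A_x(J)=M_J(\phi(x))-\sum_{t\in J}\tilde h^t(x).$$

By Lemma 2 below, the coefficients of $M^t$ are polynomially bounded. So we can fix $\Delta=T^{O(1)}$, with $\Delta\ge s_0$, that bounds every $|A_x(J)|$. We store a rounded version $\hat M_J$ of $M_J$. It has $T^{O(1)}$ possible values and error at most $s_0/2$ on $[0,1]^p$.

**Tests.** For a child $w$ of $C$, put

$$\tau=\frac{s_0}{4\Delta},\qquad \mathcal M'_w=(1-\tau)\mathcal M_w+\tau c_w.$$

Choose $\xi_{k+1}=\Theta(\tau\rho_{k+1}^r)$ so that every point of $\mathcal M'_w$ is a valid anchor. Since $K$ is constant, all margins are $T^{-O(1)}$.

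Let $\kappa$ be the constant of Lemma 6, and define the concave nondecreasing function

$$\chi(u)=\begin{cases}u,&u\le0,\\ u-u^2,&0\le u\le1/2,\\ 1/4,&u\ge1/2.\end{cases}$$

A test is specified by a child $w$, a window $I$ with parts $J_1,\dots,J_a$, an index $1\le l<a$, and a power of two $\eta\in[1/\Delta,\Lambda/s_0]$.

> **Algorithm 2** Test $(w,I,l,\eta)$
>
> For $i=l+1,\dots,a$:
>
> 1. Let $\nu_i$ be the mean of the density on $\mathcal M'_w$ proportional to $\exp\big(\kappa\sum_{l<u<i}\chi(\eta\langle v_u,\nu-\nu_u\rangle)\big)$.
> 2. Run a fresh learner for $w$ on $J_i$ with anchor $\nu_i$. Let $\lambda_i$ be its output. Record its total loss as $\hat H_i$, with error at most $s_0/2$.
> 3. Store $v_i=\nabla\hat M_{J_i}-\lambda_i$. The test *fires on $J_i$* if $\hat M_{J_i}(\nu_i)-\hat H_i>2s(J_i)$.

Anchors are recomputed from the stored vectors $v_u$, so they need no rounding. Within $I$, the pair $(w,i)$ is *flagged on $J_{i'}$* if some test $(w,I,l,\eta)$ with $i\le l<i'$ fires on $J_{i'}$.

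**Scouts.** A *list* for a window $I$ is a multiset of children, built recursively at the end of $I$. It receives $\mathrm{Poisson}(a^2/n)$ new copies of each child. If $|I|>1$, it also inherits from the lists of its parts, which are then deleted. A copy of $w$ in the list for $J_i$ is inherited surely if $(w,i)$ was flagged on a later part. Otherwise it is inherited independently with probability $1/a$.

> **Algorithm 3** Scout for the part $J_{i'}$ of a window $I$
>
> 1. Using private coins, build lists for $J_1,\dots,J_{i'-1}$.
> 2. For each $i<i'$ and each $w$ in the list for $J_i$, follow all tests $(w,I,l,\eta)$ with $i\le l<i'$.
> 3. Supply the runs of these tests on $J_{i'}$ to the mixer as experts. Stop when $J_{i'}$ ends.

Every part of every window has its own scout. A scout does not influence the mixer before its part begins. A test is executed only if some scout needs it, either in step 2 or to build a list. This is known when the test starts, and all scouts share one execution.

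If any list exceeds $2a^3$ entries, the learner gives up. It then plays a fixed admissible distribution and returns $\lambda=0$.

**The full learner.** Run the learners of all depth-$0$ cubes on $[1,T]$. Combine them with one more depth-$0$ mixer, and sample $\theta^t$ from its distribution.

### 2.3. Analysis

**Theorem 1.** *Fix $d\ge1$, $\beta>1$ and $\delta>0$. There is a constant $c_1$ such that, for all sufficiently large $T$ and all $S\ge1$, the learner above uses at most $S(\log T)^{c_1}$ bits. Under Assumptions 1 and 2, it satisfies*

$$E[R_T]\le T^\delta\left(\sqrt T+T(ST)^{-\beta/d}\right).$$

**Theorem 2.** *For every learner using $B\ge1$ bits, there is a sequence satisfying Assumptions 1 and 2 on which*

$$E[R_T]\ge c_2\left(\sqrt T+T(BT)^{-\beta/d}\right),$$

*where $c_2>0$ depends only on $d$ and $\beta$.*

The case $\beta=2$ covers the nonconvex losses of Acar et al.

**Corollary 1.** *Let $f^t\circ U^t$ be any fixed sequence of $L$-smooth functions on $\mathbb R^d$ with gradients bounded by $G$. Given $R$, $G$, $L$ and $\delta>0$, a learner using $\mathrm{polylog}(T)$ bits has expected regret*

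$$O\left((GR+LR^2)\,T^{\max\{1/2,\,1-2/d\}+\delta}\right)$$

*against every $\theta^*$ with $\|\theta^*\|\le R$.*

To see this, rescale $[-R,R]^d$ to the unit cube, divide the losses by $2GR+4LR^2$, and take $S=1$ in Theorem 1.

## 3. Conclusion

A polylogarithmic state suffices to compete with the best meta model on arbitrary smooth nonconvex tasks, and we determined the optimal regret exponent for every memory budget. Unlike the convex bound of MOML, the rate depends on the dimension. Theorem 2 shows that this cannot be avoided. We have not removed the factor $T^\delta$, optimized the constants or running time, or treated adaptive adversaries.

## A. Appendix

### A.1. Upper Bound Analysis

Theorem 1 follows from two lemmas.

**Lemma 1.** *Suppose the learners of depth $k+1$ have scale $\sigma_{k+1}$ and use $B_{k+1}\ge1$ bits. Then those of depth $k$ have scale $\sigma_k$ and use $a^{O(1)}B_{k+1}$ bits.*

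**Lemma 2.** *Suppose Algorithm 1 receives $T^{O(1)}$ experts in total. However they are chosen, the following hold.*

1. *$E_{P^t}\phi=\mu$ and $M^t(\mu)=\tilde h^t(P^t)$. At depth $0$, $M^t$ is the constant $\tilde h^t(P^t)$.*
2. *Every expert satisfies $M_{J_e}(\nu_e)-\sum_{t\in J_e}\tilde h^t(P_e^t)\le\Lambda\epsilon\sqrt{|J_e|}$.*
3. *$A_x(\{t\})\le\Lambda\epsilon$ for all $x\in C$, and the coefficients of $M^t$ are at most $T^{O(1)}$ in absolute value.*

**Proof of Theorem 1.** Apply Lemma 1 for $k=K-1,\dots,0$. Each of the at most $S$ learners of depth $0$ has scale $\sigma_0$ and uses $a^{O(K)}=\mathrm{polylog}(T)$ bits. Unrolling Eq. 3 gives

$$\sigma_0\le T^{K\zeta}\sqrt n\max_{0\le k\le K}n^{k/2}\epsilon_k.$$

The sequence $n^{k/2}\rho_k^\beta$ is geometric, so it is largest at $k=0$ or $k=K$. Also $T^{K\zeta}\sqrt n=O(T^{\delta/2})$. Therefore

$$\sigma_0=O\left(T^{\delta/2}\left(1+\sqrt T(ST)^{-\beta/d}\right)\right).$$

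By Lemma 2, the final mixer adds $O(\Lambda\sqrt T)$ to the regret. Passing from $\tilde h^t$ to $h^t$ adds $O(T\rho_K^\beta)$. Negligible events add $o(1)$ in expectation, and comparators on the boundary are covered by continuity. Thus

$$E[R_T]\le\sigma_0\sqrt T+O\left(\Lambda\sqrt T+T(ST)^{-\beta/d}\right).$$

The remaining factor $T^{\delta/2}$ absorbs the constants and the padding of the horizon. □

To prove Lemma 1, we study an *ideal process* at depth $k$. It executes every test and never gives up, while the scouts choose experts as before. Each run of a child learner has its own independent coins. The real process agrees with the ideal one until a list exceeds $2a^3$ entries. There are $T^{O(1)}$ runs, so Lemma 2 applies.

The anchor of a run is independent of that run's coins, and the losses are fixed. By a union bound, the event

$$\mathcal E=\{\text{every run satisfies Eq. 2 with scale }\sigma_{k+1}\}$$

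fails with negligible probability.

Define the *intensity* of a child $w$ by $\omega_w(I)=a^2/n$ if $|I|=1$, and otherwise by

$$\omega_w(I)=\frac{a^2}{n}+\sum_{i=1}^a\gamma_{w,i}\,\omega_w(J_i).\tag{4}$$

Here $\gamma_{w,i}=1$ if $(w,i)$ is flagged on a later part of $I$, and $\gamma_{w,i}=1/a$ if not. The next two lemmas bound the intensities from above and below.

**Lemma 3.** *Except with negligible probability, every window $I$ satisfies $\sum_w\omega_w(I)\le a^3$, and every list has at most $2a^3$ entries.*

**Lemma 4.** *On $\mathcal E$, for every child $w$, every $x\in w$ and every window $I$ of length $a^j$,*

$$n\,\omega_w(I)\ge(288\Lambda)^{-j}\,\frac{(A_x(I))_+^2}{s(I)^2}.$$

**Proof of Lemma 1.** Work on $\mathcal E$ and on the event of Lemma 3. There the learner does not give up. Let $I$ be its whole window, of length $a^j$. Since $(288\Lambda)^j\le a^{j\zeta}\le T^\zeta$, Lemmas 3 and 4 give

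$$A_x(I)\le a^{3/2}T^{\zeta/2}s_0\sqrt{n|I|}\qquad\forall x\in C.$$

The learner returns $\lambda=\nabla\hat M_I$. By Lemma 2(1),

$$\sum_{t\in I}\tilde h^t(P^t)+\langle\lambda,\phi(x)-\mu\rangle\le M_I(\phi(x))+s_0=\sum_{t\in I}\tilde h^t(x)+A_x(I)+s_0.$$

For large $T$ we have $2\Lambda a^{3/2}\le T^{\zeta/2}$. Hence Eq. 2 holds with scale $\sigma_k$.

We now count memory. There are at most $\Lambda$ window lengths, so at most $a\Lambda$ scouts exist at once. Each holds at most $a\Lambda$ lists of at most $2a^3$ entries. Each entry needs at most $a\Lambda$ tests. Each test stores one child learner and $O(a\log T)$ further bits.

The mixer stores $O(\log T)$ bits for each of these runs and for each open window. Its one-round experts are never stored. The total is $a^{O(1)}B_{k+1}$. □

**Proof of Lemma 2.** Suppose first that $k\ge1$, and put $u(z)=\sup_{x\in C}\langle z,\phi(x)-\mu\rangle$. The margin of the anchor gives $u(z)\ge\xi_k\|z\|$. By the choice of $X$,

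$$\max_{y\in X}\langle z,\phi(y)-\mu\rangle\ge u(z)-\frac{\xi_k\|z\|}{2}\ge\frac{u(z)}2\ge\frac{\xi_k\|z\|}2.\tag{5}$$

So the objective in step 2 is coercive, and $z^t$ exists. Its first order condition is $\sum_e\alpha_eW'_e(\nu_e-\mu)=0$, which says $E_{P^t}\phi=\mu$. It follows that $\tilde h^t(P^t)=\pi^t(\mu)+\bar r^t=M^t(\mu)$. This is claim 1.

Let $N=T^{O(1)}$ bound the number of experts. Step 2 does not increase the total weight, since $z=0$ is allowed. Step 5 preserves it before rounding, since $\sum_e\alpha_eW'_e(\bar r^t-r^t_e)=0$. Rounding adds at most $1$ per expert overall. Hence the total weight never exceeds $2N$.

By Eq. 1, the number $y=\alpha_e(\bar r^t-r^t_e)$ satisfies $|y|\le1/(2\sqrt{|J_e|})$. Using $\ln(1+y)\ge y-y^2$ and summing over $J_e$,

$$\alpha_e\sum_{t\in J_e}\left(M^t(\nu_e)-\tilde h^t(P^t_e)\right)\le\ln(2N)+\tfrac14.$$

Since $\ln(2N)=o(\Lambda)$, this gives claim 2.

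The one-round experts have $W'_e\le2N$, so Eq. 5 yields

$$\xi_k\|z^t\|\le u(z^t)\le8\epsilon\ln(2N).$$

This bounds the coefficients of $M^t$. It also gives $A_x(\{t\})\le2\epsilon+u(z^t)\le\Lambda\epsilon$, which is claim 3. At depth $0$ the same calculations apply with $z^t=0$ and $\pi^t=0$. □

**Proof of Lemma 3.** Fix a window $I$ and a part $J=J_{i'}$. Condition on the coins of all child runs, and on the coins of all scouts whose parts begin before $J$.

This fixes every $M^t$ before $J$, and hence all earlier flags and intensities. It also fixes the anchor of every run on $J$. A run depends only on its anchor, its coins and the fixed losses, so its recorded total loss is fixed too.

The coins of the scout for $J$ are independent of this conditioning. By Poisson thinning and superposition, the multiplicities of the children $w$ in its lists for $J_i$, $i<i'$, are independent Poisson variables with means $\omega_w(J_i)$.

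The set of pairs flagged on $J$ is now a deterministic function $F(\hat M_J)$ of $\hat M_J$ alone. For a fixed value $m$ of $\hat M_J$, the scout holds no pair of $F(m)$ with probability

$$\exp\Big(-\sum_{(w,i)\in F(m)}\omega_w(J_i)\Big).$$

There are $T^{O(1)}$ values of $m$. So, except with probability $T^{O(1)}e^{-\Lambda}$, the scout holds a pair from every set $F(m)$ whose total intensity exceeds $\Lambda$.

On the other hand, a pair held by this scout is never flagged on $J$. The runs of its tests are experts, so Lemma 2(2) gives

$$\hat M_J(\nu_{i'})-\hat H_{i'}\le s(J)+s_0\le2s(J).$$

Thus, except with negligible probability, the pairs flagged on $J$ have total intensity at most $\Lambda$.

Take a union bound over all parts of all windows. Eq. 4 then gives

$$\sum_w\omega_w(I)\le a^2+a\Lambda+\max_i\sum_w\omega_w(J_i).$$

For $|I|=a^j$, induction bounds this by $2(j+1)a^2\le a^3$.

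Finally, under the same conditioning, the size of each list built by the scout is Poisson, with mean the total intensity of that list's window. When this mean is at most $a^3$, the size exceeds $2a^3$ with probability at most $e^{-a^3/3}$. A union bound over scouts and lists finishes the proof. □

Lemma 4 rests on the following property of the tests.

**Lemma 5.** *On $\mathcal E$, suppose that the test $(w,I,l,\eta)$ never fires. Let $x\in w$, $g_i=A_x(J_i)$ and $s=s(J_1)$. Then*

$$\sum_{i>l}g_i\le5as+\frac\Lambda\eta+\eta\sum_{i>l}(g_i)_+^2.$$

**Proof of Lemma 4.** We use induction on $j$. The case $j=0$ follows from Lemma 2(3). For $j\ge1$, write

$$g_i=A_x(J_i),\qquad g=\sum_ig_i=A_x(I),\qquad V=\sum_i(g_i)_+^2.$$

Put $s=s(J_1)$ and $b=(288\Lambda)^{-(j-1)}$. Then $s(I)^2=as^2$, and the induction hypothesis is $n\,\omega_w(J_i)\ge b(g_i)_+^2/s^2$.

*Case 1: $g\le60as$.* Here $g_+^2/s(I)^2\le3600a\le a^2\le n\,\omega_w(I)$.

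*Case 2: $g^2\le288\Lambda V$.* Every $\gamma_{w,i}$ is at least $1/a$, so

$$n\,\omega_w(I)\ge\frac{bV}{as^2}\ge\frac{b}{288\Lambda}\cdot\frac{g^2}{s(I)^2}.$$

*Case 3: $g>60as$ and $g^2>288\Lambda V$.* Let $l$ be the first index with $\sum_{i\le l}g_i\ge g/3$. Since $g_l\le\sqrt V\le g/3$, we have $\sum_{i>l}g_i\ge g/3$. In particular, $l<a$.

Choose a power of two $\eta\in[12\Lambda/g,24\Lambda/g]$. It lies in the allowed range because $60as_0\le g\le\Delta$. Each of $5as$, $\Lambda/\eta$ and $\eta V$ is at most $g/12$. By Lemma 5, the test $(w,I,l,\eta)$ must fire.

Hence $\gamma_{w,i}=1$ for all $i\le l$. By the Cauchy–Schwarz inequality,

$$n\,\omega_w(I)\ge\frac b{s^2}\sum_{i\le l}(g_i)_+^2\ge\frac{b\,g^2}{9as^2}=\frac b9\cdot\frac{g^2}{s(I)^2}.\qquad\square$$

We need one more lemma to prove Lemma 5.

**Lemma 6.** *There is an absolute constant $\kappa\in(0,1]$ such that $E\,e^{\kappa\chi(Y)}\le1$ for every real log-concave random variable $Y$ with mean zero.*

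**Proof of Lemma 5.** Fix $i>l$ and $y\in w$. Eq. 2 for the run on $J_i$, with the two rounding errors, gives

$$A_y(J_i)\le\hat M_{J_i}(\nu_i)-\hat H_i+\langle v_i,\phi(y)-\nu_i\rangle+2s\le\langle v_i,\phi(y)-\nu_i\rangle+4s.\tag{6}$$

The second inequality holds because the test does not fire.

Consider the set

$$\mathcal N=(1-\tau)\big((1-\tau)\phi(x)+\tau\mathcal M_w\big)+\tau c_w\subseteq\mathcal M'_w.$$

It occupies a fraction $\tau^p$ of the volume of $\mathcal M'_w$. Each $\nu\in\mathcal N$ is the moment vector of a distribution on $w$ with mass at least $1-2\tau$ at $x$. Averaging Eq. 6 over this distribution,

$$\langle v_i,\nu-\nu_i\rangle\ge g_i-4\tau\Delta-4s\ge g_i-5s\qquad\forall\nu\in\mathcal N.\tag{7}$$

Let $Z_i$ be the uniform average over $\mathcal M'_w$ of

$$\exp\Big(\kappa\sum_{l<u\le i}\chi(\eta\langle v_u,\nu-\nu_u\rangle)\Big),$$

so that $Z_l=1$. The density in step 1 of the test is log-concave, because $\chi$ is concave. Affine images preserve log-concavity, so under this density $\eta\langle v_i,\nu-\nu_i\rangle$ is log-concave with mean zero. Lemma 6 gives $Z_i\le Z_{i-1}$, and therefore $Z_a\le1$.

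Restrict the average $Z_a$ to $\mathcal N$. By Eq. 7 and the monotonicity of $\chi$,

$$\sum_{i>l}\chi(\eta(g_i-5s))\le\frac{p\ln(1/\tau)}\kappa\le\Lambda.$$

The claim follows from $\chi(u)\ge u-u_+^2$. □

**Proof of Lemma 6.** Let $v^2=EY^2$. We may assume $v>0$. By Borell's lemma (Borell, 1974), every real log-concave variable satisfies $(EY^2)^{1/2}\le C_0E|Y|$ for an absolute constant $C_0$.

Since $EY_+=EY_-=E|Y|/2$, the Paley–Zygmund inequality gives an absolute constant $c\in(0,1/2]$ with

$$\Pr(Y\ge cv)\ge c,\qquad\Pr(Y\le-cv)\ge c.$$

Suppose $v\le c^{-2}$. The function $u-\chi(u)$ is nonnegative, and is at least $\min\{u^2,u/2\}$ for $u\ge0$. Hence $E\chi(Y)\le-c^4v^2/2$. We also have $|\chi(u)|\le|u|$, and $e^y\le1+y+y^2$ for $y\le1$. So for $\kappa\le c^4/2$,

$$Ee^{\kappa\chi(Y)}\le1-\kappa c^4v^2/2+\kappa^2v^2\le1.$$

Suppose instead $v>c^{-2}$. Then $\Pr(Y\le-1/c)\ge c$, and

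$$Ee^{\kappa\chi(Y)}\le(1-c)e^{\kappa/4}+ce^{-\kappa/c}.$$

The right side equals $1$ at $\kappa=0$ and has negative derivative there. So it is at most $1$ for a sufficiently small absolute constant $\kappa$. □

### A.2. Lower Bound Analysis

**Proof of Theorem 2.** It suffices to prove the two terms separately.

For the first, take $h^t(x)=\pm x_1$ with independent fair signs. Every learner has expected loss zero, while the best fixed point has expected loss $-\Omega(\sqrt T)$.

For the second, let $m=\lceil(4BT)^{1/d}\rceil$. Divide the domain into $N=m^d$ equal cubes with centers $x_v$. Fix a $C^\infty$ function $\psi$ with values in $[0,1]$, compact support in $(-1/2,1/2)^d$, and $\psi(0)=1$. For signs $y^t_v$, put

$$h^t(x)=-c\,m^{-\beta}\sum_vy^t_v\,\psi(m(x-x_v)).$$

The supports are disjoint, so Assumption 2 holds for a small constant $c=c(d,\beta)$.

Under $\mathbb P_0$, all signs are independent and fair. The law $\mathbb P_v$ differs only in that the signs $y^t_v$ have mean $1/2$. We bound the regret averaged over a uniform $v$, so we may fix the learner's coins.

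Let $W_t$ be the state after round $t$, and put $b^t_v=E_0[y^t_v\mid W_{1:t}]$. Given the earlier states, the signs of round $t$ are independent under $\mathbb P_0$. Pinsker's inequality therefore gives

$$\sum_vE_0(b^t_v)^2\le2\sum_vI(y^t_v;W_t\mid W_{1:t-1})\le2H(W_t)\le2B,$$

where $I$ and $H$ denote mutual information and entropy in nats.

The conditional likelihood ratio of $W_t$ under $\mathbb P_v$ and $\mathbb P_0$ is $1+b^t_v/2$. We have $E_0b^t_v=0$, and $-\ln(1+u)\le-u+u^2$ for $|u|\le1/2$. By the chain rule,

$$\frac1N\sum_v\mathrm{KL}\left(\mathbb P_0^{W_{1:T}}\,\middle\|\,\mathbb P_v^{W_{1:T}}\right)\le\frac1{4N}\sum_{t,v}E_0(b^t_v)^2\le\frac{BT}{2N}\le\frac18.$$

So the average total variation distance between these laws is at most $1/4$. Since $\theta^t$ is a function of $W_{t-1}$,

$$\frac1N\sum_v\mathbb P_v(\theta^t\in\text{cube }v)\le\frac1N+\frac14\le\frac12.$$

Under $\mathbb P_v$, the conditional expected regret of a round against $x_v$ is nonnegative. It equals $cm^{-\beta}/2$ when $\theta^t$ lies outside cube $v$. The average regret is therefore at least $cTm^{-\beta}/4=\Omega(T(BT)^{-\beta/d})$, and some fixed loss sequence attains this bound. □
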